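# THE COMPLEXITY OF GENERALIZED MIXED EQUILIBRIUM PROBLEMS WITH UNIFORMLY CONTINUOUS MONOTONE BIFUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study monotone generalized mixed equilibrium problems on convex sets of diameter at most $D$ in real Hilbert spaces. The bifunction $F$ is convex in its second variable and has a concave modulus of continuity $\omega$ in both variables. Its resolvent is not available, but a method may solve any subproblem built from $N$ sections $F(x,\cdot)$ of its choice. We prove that the best attainable error, in the worst case over feasible sets and bifunctions, equals
$$\min_{0<r\le D}\max\Big\{\omega(r),\ \frac Dr\,\omega\Big(\frac r{\sqrt N}\Big)\Big\}$$
up to powers of $\log N$. The upper bound is attained by an algorithm that needs neither $\omega$ nor a line search. The lower bound holds for all randomized methods. For $\alpha$-Hölder bifunctions the optimal rate is $N^{-\alpha^2/2}$ up to logarithms, whereas the dual (Minty) problem and saddle point problems admit the rate $N^{-\alpha/2}$.

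**Keywords.** Generalized mixed equilibrium problem, Skew-symmetric bifunction, Uniform continuity, Oracle complexity, Lower bound.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$. Given $G,\phi:C\times C\to\mathbb R$ and $B:C\to H$, the generalized mixed equilibrium problem (GMEP) asks for $x\in C$ with
$$F(x,y):=G(x,y)+\phi(y,x)-\phi(x,x)+\langle B(x),y-x\rangle\ge0,\qquad\forall y\in C.\tag{1.1}$$
The case $\phi=0$, $B=0$ is the equilibrium problem of Blum and Oettli [2], and the case $G=\phi=0$ is a variational inequality.

If $G$ and $B$ are monotone and $\phi$ is skew-symmetric, then $F$ is monotone. Conversely, every monotone $F$ that vanishes on the diagonal has the form (1.1), with $G=0$, $B=0$ and $\phi(y,x)=F(x,y)$.

The error in (1.1) and the error in its dual (Minty) problem are
$$\operatorname{gap}(x)=\sup_{y\in C}\big(-F(x,y)\big),\qquad \operatorname{gap}^*(x)=\sup_{y\in C}F(y,x).$$
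The first is the quantity that (1.1) asks us to make small. In a game it is the total gain available from unilateral deviations. Under our assumptions $\operatorname{gap}^*\le\operatorname{gap}$, and the two functions have the same zeros. They coincide when $F(x,y)=-F(y,x)$, as in convex minimization and in saddle point problems.

Bnouhachem [3] proposed an inertial extragradient method for (1.1), coupled with the fixed point problem of a nonexpansive semigroup. Its aim is to replace Lipschitz continuity of $B$ by uniform continuity and to avoid line searches. That method handles $G$ and $\phi$ through their resolvent, and each evaluation of the resolvent is another equilibrium problem. A basic question is therefore left open: *how much work does it take to solve (1.1) when its data are only uniformly continuous?*

Methods that avoid the resolvent work with sections $F(x,\cdot)$. These include the proximal-like and extragradient methods of Flåm and Antipin [12] and Quoc, Muu and Nguyen [17], and the subgradient method of Santos and Scheimberg [18]. Their convergence is proved under Lipschitz-type conditions, or with line searches or diminishing steps.

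For variational inequalities, rates for the dual gap are known for bounded and Lipschitz operators [15, 16] and for Hölder operators [6, 19]. Optimal or nearly optimal residual rates are known for Lipschitz operators [7, 11, 21]. For bifunctions one can pass from the dual gap to the gap by Minty's argument, but this is costly: for Lipschitz $F$ it turns the rate $N^{-1/2}$ into $N^{-1/4}$. To our knowledge, matching bounds for the gap were not known, even in that case.

We determine the optimal worst-case rate, up to powers of $\log N$, for every modulus of continuity. For $\alpha$-Hölder monotone bifunctions on bounded sets, the numbers of sections needed for accuracy $\varepsilon$ compare as follows.

| Task | Sections |
|---|---|
| $\operatorname{gap}^*\le\varepsilon$ (Corollary 3.3) | $O(\varepsilon^{-2/\alpha})$ |
| $\operatorname{gap}\le\varepsilon$, through Minty's argument | $O(\varepsilon^{-2(1+\alpha)/\alpha^2})$ |
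| $\operatorname{gap}\le\varepsilon$, optimal (Theorem 3.4) | $\varepsilon^{-2/\alpha^2}$, up to logarithms |

Thus Lipschitz monotone equilibrium problems cost $\varepsilon^{-2}$ up to logarithms. For every $\alpha<1$, problem (1.1) is polynomially harder than its dual, although the two have the same solutions.

The lower bound is the main contribution. It also applies to the common solution problem of [3], by taking the identity semigroup. The feasible set that it uses is specially constructed, has large finite dimension and depends on $N$.

Our algorithm combines recursive regularization, due to Allen-Zhu [1] and developed in [7, 10], with minimization over small balls as in [13]. The lower bound follows the pattern of hiding one coordinate per query [5, 14, 16]. It also uses a classical factorization of Toeplitz symbols [4], and one estimate was suggested by the $L^2$ stability of rarefaction waves [9].

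## 2. Preliminaries

**Definition 2.1.** A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$ and $\omega(t)>0$ for $t>0$.

Every uniformly continuous function on a convex set has a modulus, because it is Lipschitz up to an arbitrarily small additive error [20]. Concavity shows that $\omega(t)/t$ is nonincreasing and that
$$\omega(at)\le a\,\omega(t)\quad(a\ge1),\qquad \omega(t)\ge\min\{1,t/r\}\,\omega(r)\quad(r>0).\tag{2.1}$$

**Assumption 2.2.**

- (C1) $C$ is nonempty, closed and convex, with diameter at most $D>0$.
- (C2) For all $x,y\in C$, we have $F(x,x)=0$ and $F(x,y)+F(y,x)\le0$, and $F(x,\cdot)$ is convex.
- (C3) For all $x,y,\tilde x,\tilde y\in C$, we have $|F(x,y)-F(\tilde x,\tilde y)|\le\omega(\|x-\tilde x\|+\|y-\tilde y\|)$.

**Definition 2.3.** A *method with $N$ sections* knows $C$. It chooses $N$ points $x\in C$ adaptively, possibly at random, and receives for each the entire function $F(x,\cdot)$. It then outputs a point of $C$. All other computation is free.

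Values, subgradients in $y$, best responses and proximal steps for $F(x,\cdot)$ are all supplied by the section at $x$.

**Lemma 2.4** ([2], [8]). *Under Assumption 2.2, for every $\lambda>0$ and $x\in H$ there is a unique point $z=S_\lambda x\in C$ such that*
$$F(z,y)+\tfrac1\lambda\langle y-z,z-x\rangle\ge0,\qquad\forall y\in C.$$

We use the resolvent $S_\lambda$ only in the analysis. For $N\ge1$ put
$$\mathcal E_N=\min_{0<r\le D}\max\Big\{\omega(r),\ \frac Dr\,\omega\Big(\frac r{\sqrt N}\Big)\Big\}.$$

**Lemma 2.5.** *There is $r^*\in[D/\sqrt N,D]$ with*
$$\mathcal E_N=\omega(r^*)=\frac D{r^*}\,\omega\Big(\frac{r^*}{\sqrt N}\Big).$$
*Moreover, $\mathcal E_1=\omega(D)$, and $\mathcal E_N\le\sqrt a\,\mathcal E_{aN}$ for $a\ge1$.*

*Proof.* The first entry of the maximum is nondecreasing in $r$, and the second is nonincreasing. By (2.1), the first is at most the second at $r=D/\sqrt N$. The reverse inequality holds at $r=D$. Hence they meet, and their common value is the minimum. The last two claims follow from this and (2.1). □

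## 3. Main Result

We first describe a routine. Let $\Phi$ be a continuous bifunction satisfying (C2) on a bounded closed convex set $K$. Let $u_1\in K$, $s>0$ and $n\in\mathbb N$.

**Routine $\mathcal B(\Phi,K,u_1,s,n)$.** For $t=1,\dots,n$, choose
$$u_{t+1}\in\operatorname{argmin}\{\Phi(u_t,y):\ y\in K,\ \|y-u_t\|\le s\}$$
together with a Lagrange multiplier $\nu_t\ge0$. Thus $u_{t+1}$ minimizes $\Phi(u_t,\cdot)+\frac{\nu_t}2\|\cdot-u_t\|^2$ over $K$, and $\|u_{t+1}-u_t\|=s$ if $\nu_t>0$. If some $\nu_t$ is zero, return $\bar u=u_t$. Otherwise return
$$\bar u=\sum_{t=1}^n\nu_t^{-1}u_t\Big/\sum_{t=1}^n\nu_t^{-1}.$$

The minimizer exists by weak compactness, and the multiplier exists by Slater's condition. The routine uses at most $n$ sections.

**Algorithm 3.1.**

**Step 0.** Given $x_0\in C$, $D$ and $\varepsilon>0$, put $\gamma=\varepsilon/(3D)$, $m=8$ and $k=0$.

**Step 1.** If $\operatorname{gap}(x_k)\le\varepsilon$, stop. Otherwise, if $k=m$, set $m:=m+1$ and $k:=0$.

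**Step 2.** Set
$$r_k=2^{-k}D,\qquad\lambda_k=r_k/\gamma,\qquad K_k=\{x\in C:\|x-x_k\|\le2r_k\},$$
$$\Phi_k(x,y)=F(x,y)+\frac{\|y-x_k\|^2-\|x-x_k\|^2}{2\lambda_k}.$$

**Step 3.** Compute
$$x_{k+1}=\mathcal B(\Phi_k,K_k,x_k,2^{1-m}r_k,4^m).$$
Set $k:=k+1$ and go to Step 1.

The test in Step 1 needs only the section at $x_k$. The passes with a fixed value of $m$ form *run $m$*.

**Lemma 3.2.** *Suppose that $\Phi(x,y)\ge-\sigma$ whenever $x,y\in K$ and $\|x-y\|\le s$. Then $\bar u=\mathcal B(\Phi,K,u_1,s,n)$ satisfies $\Phi(y,\bar u)\le\sigma$ for every $y\in K$ with $\|y-u_1\|\le s\sqrt n$.*

*Proof.* If $\nu_t=0$, then $\Phi(y,u_t)\le-\Phi(u_t,y)\le-\Phi(u_t,u_{t+1})\le\sigma$.

Otherwise, strong convexity of the subproblems gives, for every $t$,
$$\frac2{\nu_t}\big(\Phi(u_t,y)+\sigma\big)\ge s^2+\|y-u_{t+1}\|^2-\|y-u_t\|^2 .$$
The right sides add up to at least $ns^2-\|y-u_1\|^2\ge0$. Let $\pi_t$ be the weights that define $\bar u$. Convexity and monotonicity give
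$$\Phi(y,\bar u)\le\sum_t\pi_t\Phi(y,u_t)\le-\sum_t\pi_t\Phi(u_t,y)\le\sigma.\qquad\square$$

**Corollary 3.3.** *Under Assumption 2.2, the point $\mathcal B(F,C,x_0,D/\sqrt N,N)$ has dual gap at most $\omega(D/\sqrt N)$. If $F(x,y)=-F(y,x)$, its gap satisfies the same bound.*

The gap of a general monotone bifunction behaves differently.

**Theorem 3.4.** *There is an absolute constant $c$ such that the following hold for every modulus $\omega$, every $D>0$ and every integer $N\ge2$.*

*(i) Under Assumption 2.2, Algorithm 3.1 stops for every $\varepsilon>0$. If*
$$\varepsilon\ge c\,(\ln N)^{3/2}\,\mathcal E_N,$$
*it stops after at most $N$ sections.*

*(ii) There are a compact convex set $C$ in a Euclidean space and finitely many bifunctions on it, all satisfying Assumption 2.2, with the following property. For every method with $N$ sections, one of these bifunctions makes the output $x$ satisfy*
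$$\operatorname{gap}(x)\ge\frac{\mathcal E_N}{(4+\ln N)^{c}}$$
*with probability at least $1/2$.*

The set in (ii) embeds isometrically in every infinite-dimensional Hilbert space. Since it is finite-dimensional, the bifunctions are also weakly continuous, as required in [3].

## 4. Convergence Analysis

### 4.1. The upper bound

**Lemma 4.1.** *Let $m\ge8$. Suppose that some integer $0\le J\le m$ satisfies*
$$\omega(2^{-J}D)\le\frac\varepsilon6,\qquad\sum_{k<J}2^k\omega(2^{-k-m}D)\le\frac\varepsilon{24}.\tag{4.1}$$
*Then Algorithm 3.1 stops no later than run $m$.*

*Proof.* In run $m$ put $y_k=S_{\lambda_k}x_k$ and $v_k=(x_k-y_k)/\lambda_k$. By Lemma 2.4,
$$F(y_k,y)\ge\langle v_k,y-y_k\rangle,\qquad \Phi_k(y_k,y)\ge\frac{\|y-y_k\|^2}{2\lambda_k},\qquad\forall y\in C.\tag{4.2}$$

The first inequality and the monotonicity of $F$ give $\langle v_{k+1}-v_k,y_{k+1}-y_k\rangle\ge0$. Write $\Delta=v_{k+1}-v_k$ and $e_k=(x_{k+1}-y_k)/\lambda_{k+1}$. Since $y_{k+1}-y_k=\lambda_{k+1}(e_k-v_{k+1})$, we obtain
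$$\|v_{k+1}\|^2-\|v_k\|^2+\|\Delta\|^2=2\langle\Delta,v_{k+1}\rangle\le2\langle\Delta,e_k\rangle\le\|\Delta\|^2+\|e_k\|^2 .$$
Hence
$$\|v_{k+1}\|^2\le\|v_k\|^2+\|e_k\|^2.\tag{4.3}$$

Suppose that $\|v_k\|\le2\gamma$, so that $y_k\in K_k$. With $s=2^{1-m}r_k$, the bifunction $\Phi_k$ satisfies the hypothesis of Lemma 3.2 for $\sigma=\omega(s)+2\gamma s$. That lemma and (4.2) give $\|x_{k+1}-y_k\|^2\le2\lambda_k\sigma$. Therefore
$$\|e_k\|^2\le\frac{8\gamma\sigma}{r_k}\le\frac{16\gamma}D\,2^k\omega(2^{-k-m}D)+32\gamma^22^{-m}.$$

We have $\|v_0\|\le\gamma$ and $32m2^{-m}\le1$. Induction with (4.1) and (4.3) now shows that
$$\|v_k\|^2\le\gamma^2+2\gamma^2+\gamma^2=4\gamma^2,\qquad k\le J.$$
By (4.2), $\operatorname{gap}(y_J)\le2\gamma D$. Also $\|x_J-y_J\|\le2r_J$. Thus $\operatorname{gap}(x_J)\le2\varepsilon/3+2\omega(r_J)\le\varepsilon$. □

*Proof of Theorem 3.4(i).* Condition (4.1) holds if we first choose $J$ large and then choose $m$ large. So the algorithm always stops.

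Run $m$ uses at most $m4^m+1$ sections. Runs $8,\dots,m$ therefore use at most $2m4^m$ in total.

Suppose that $N\ge16\cdot4^8$, and take the largest $m$ with $2m4^m\le N$. Then $8\le m\le\ln N$ and $N\le16m4^m$, so $\mathcal E_{4^m}\le4\sqrt m\,\mathcal E_N$.

Let $r^*$ be given by Lemma 2.5 for $4^m$, and let $J$ be the least integer with $2^{-J}D\le r^*$. Then $0\le J\le m$. Both $\omega(2^{-J}D)$ and each term of the sum in (4.1) are at most $\mathcal E_{4^m}$. So (4.1) holds when $\varepsilon\ge96(\ln N)^{3/2}\mathcal E_N$.

For smaller $N$, we have $\operatorname{gap}(x_0)\le\omega(D)\le\sqrt N\,\mathcal E_N$. The first test then succeeds if $c$ is large enough. □

### 4.2. The lower bound

The construction has three ingredients.

1. A monotone affine operator whose residual stays large on each proper initial segment of the coordinates, even when only one further coordinate of the residual is shown.
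2. A bounded but steep monotone term, which compensates for the loss of monotonicity caused by hiding the remaining coordinates.
3. A convex envelope, which keeps distant values of the sections continuous in $x$. Those distant values make the gap large.

Fix an integer $n\ge2$ and put
$$\ell=4+\ln n,\qquad\mu=1/\ell,\qquad L=160\ell,\qquad\theta=L^4,$$
$$\eta=7000\,\theta^2\ell^3,\qquad\delta=\frac1{8n^2},\qquad\Gamma_0=4\eta+24\theta^2 .$$
The letter $P$ denotes $\ell$ raised to an absolute power, which may change from line to line. The projection onto the coordinates with index at most $k$ is written $\Pi_k$.

**Lemma 4.2.** *There are $n_0\ge0$, a real matrix $Q$ and a real vector $b$, indexed by $I=\{-n_0,\dots,n\}$, such that $\|Q\|\le1$, $\|b\|\le L$, $\langle Qz,z\rangle\ge0$ for all $z$, and*
$$\|\Pi_{k+1}(Qz+\mu z-b)\|\ge7\qquad\text{whenever }0\le k<n,\ \ z=\Pi_kz,\ \ \|z\|\le\theta .$$

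*Proof.* Identify $\ell^2(\mathbb Z)$ with the square-integrable functions on the unit circle that have real Fourier coefficients. Integrals are taken with respect to normalized arc length. Put
$$\beta=\frac n{n+1},\qquad d(\zeta)=1-\beta\zeta,\qquad a=\frac12-\frac1\ell,$$
and define
$$q=d^{\,a}\big/\overline{d^{\,a}},\qquad b^0=40\sqrt\ell\,\zeta\,d^{\,a-1},\qquad u_k=\zeta^{k+1}\,\overline{d^{-a}} .$$

Since $\operatorname{Re}d>0$, we have $|q|=1$ and $\operatorname{Re}q\ge\cos(a\pi)\ge\mu$. Multiplication by $q-\mu$ is therefore monotone and has norm at most 1.

Expanding $d^{-1/2}$ in a power series gives
$$\int|d|^{-1}\le1+\sum_{j\ge1}\frac{\beta^j}j\le2\ell.$$
Since $e^{-\ell}\le|d|\le2$, it follows that $\|b^0\|\le L$ and $\|u_k\|\le2\sqrt\ell$.

The function $u_k$ has no frequencies above $k+1$. If $z$ has none above $k$, then
$$\langle qz,u_k\rangle=\int\overline{d^{-a}}\,z\,\bar\zeta^{\,k+1}=0,$$
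$$\langle b^0,u_k\rangle=40\sqrt\ell\int d^{-1}\bar\zeta^{\,k}=40\sqrt\ell\,\beta^k\ge\frac{40\sqrt\ell}e .$$

Let $Q$ be the compression of multiplication by $q-\mu$ to the frequencies in $I$, and let $b$ be the restriction of $b^0$. Test the residual against the restriction of $u_k$ to $I$. This changes $\langle qz-b^0,u_k\rangle$ by at most $\theta+L$ times the norm of the discarded part of $u_k$. That norm tends to zero as $n_0\to\infty$. Since $20/e>7$, a large $n_0$ works for all $0\le k<n$. □

Next put $h(p)=\ln(1+np)/(8\ell^2)$ for $0\le p\le1$. Given $\xi\in[0,\infty)^n$, set $\chi_0=1$. Recursively, let $\chi_j$ be the largest number in $[0,\chi_{j-1}]$ satisfying
$$\chi_j+\chi_j^2\big(1-h(p_j)\big)\le\xi_j,\qquad\text{where }p_j=\chi_{j-1}-\chi_j.\tag{4.4}$$
Then $p_j\ge0$ and $\sum_jp_j\le1$. Equality holds in (4.4) whenever $p_j>0$.

**Lemma 4.3.** *The map $\xi\mapsto\chi$ is nonexpansive in the maximum norm. Along any segment in $[0,\infty)^n$, with dots denoting derivatives, we have almost everywhere*
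$$\max_k(\chi_k\dot\chi_k)^2\le34\,\ell^2\,W,\qquad\text{where }W:=-\sum_j\dot p_j\dot\xi_j.\tag{4.5}$$
*In particular, $\xi\mapsto-p$ is monotone.*

*Proof.* Let $\|\xi-\xi'\|_\infty\le d$. Suppose that $|\chi_{j-1}-\chi'_{j-1}|\le d$ but $\chi_j>\chi'_j+d$. Then $p'_j>p_j\ge0$, and hence
$$\xi'_j=\chi'_j+\chi_j'^2\big(1-h(p'_j)\big)<\chi_j-d+\chi_j^2\big(1-h(p_j)\big)\le\xi_j-d.$$
This is a contradiction. Induction and symmetry prove the first claim.

Write $h_j=h(p_j)$ and $h'_j=h'(p_j)$. We have $h_j\le1/(8\ell)$ and
$$h_j/h'_j=(p_j+1/n)\ln(1+np_j)\le2\ell p_j.$$
Consequently
$$h_j^2/h'_j\le p_j/4,\qquad\sum_j1/h'_j\le16\ell^2.\tag{4.6}$$

Consider an interior point of the segment at which all $\chi_j$ are differentiable. If $p_j=0$, then $\dot p_j=0$. If $p_j>0$, we may differentiate the equality in (4.4). Therefore
$$W=\sum_j\Big[-(1+2\chi_j)\dot p_j\dot\chi_j+2\chi_jh_j\dot p_j\dot\chi_j+\chi_j^2h'_j\dot p_j^2\Big].$$

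In the first term, use $-2\dot p_j\dot\chi_j=\dot p_j^2+\dot\chi_j^2-\dot\chi_{j-1}^2$ and sum by parts. In the second, use $\dot\chi_j=\dot\chi_{j-1}-\dot p_j$. After dropping the nonnegative terms $(\frac12+\chi_n)\dot\chi_n^2$ and $(\frac12+\chi_j-2\chi_jh_j)\dot p_j^2$, we get
$$W\ge\sum_j\Big[p_j\dot\chi_{j-1}^2+2\chi_jh_j\dot\chi_{j-1}\dot p_j+\chi_j^2h'_j\dot p_j^2\Big]\ge\frac12\sum_j\Big[p_j\dot\chi_{j-1}^2+\chi_j^2h'_j\dot p_j^2\Big].$$
The last step uses the first bound in (4.6).

Finally, telescoping gives
$$-\chi_k\dot\chi_k=\sum_{j\le k}\big(p_j\dot\chi_{j-1}+\chi_j\dot p_j\big).$$
By the Cauchy–Schwarz inequality and (4.6), its square is at most $2(1+16\ell^2)W\le34\ell^2W$. □

**The feasible set.** Let $\Gamma\ge\Gamma_0$, and let $M\ge32n^2\Gamma^2/\delta^2$ be an integer. Let $\mathcal V$ be the set of non-root vertices of the complete $M$-ary tree of depth $n$. We use points $x=(z,w)$ with
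$$z\in\mathbb R^{\{-n_0,\dots,0\}\cup\mathcal V},\qquad w\in\mathbb R^{\mathcal V},\qquad\|x\|^2=\|z\|^2+\|w\|^2/n .$$
Let $t_v(z)$ be the Euclidean norm of the restriction of $z$ to $v$ and its descendants. Define $C$ by the conditions
$$\|z\|\le\Gamma,\qquad\|w\|\le\sqrt n\,\Gamma,\qquad t_v(z)\le w_v,\qquad w_u\le w_v\ \text{ if $u$ is a child of $v$}.$$
This set is compact and convex, with diameter at most $3\Gamma$. Every $z$ with $\|z\|\le\Gamma$ occurs in a point of $C$, since we may take $w_v=t_v(z)$.

**The bifunctions.** There is one bifunction for each branch $(v_1,\dots,v_n)$ from the root to a leaf. Identify the index $j\ge1$ with $v_j$. Then $\mathbb R^I$ is a coordinate subspace of the $z$-space, and we extend $Q$, $b$ and $\Pi_k$ by zero.

For $x=(z,w)\in C$, the numbers $w_j$ and $t_j=t_{v_j}(z)$ are nonincreasing in $j$, and $t_j\le w_j$. Put
$$\xi_j(x)=2\min\{w_j,1\}+j\delta,$$
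and let $\chi$ and $p$ be given by (4.4).

Define diagonal matrices $X$ and $Y$ as follows. They vanish off $I$, they equal 1 at indices $j\le1$, and for $2\le j\le n$
$$X_j=(2\chi_{j-1}^2-1)_+,\qquad Y_j=\min\{1,(t_{j-1}-1)_+\}.$$
Note that $X$ depends only on $\xi$, and $Y$ only on $z$.

For $x=(z,w)$ and $y=(z',w')$, set
$$\begin{aligned}
a(x)&=X(QXz-b),\\
\Lambda(x,y)&=\sum_jp_j(x)\big(\xi_j(x)-\xi_j(y)\big),\\
U_z(z')&=\langle Y(QYz-b),z'\rangle+(\|Yz\|+L+2)\,\|z'-Yz'\|+3\|z'\|,\\
\rho(z)&=\min\{1,(3-\|z\|/\theta)_+\}.
\end{aligned}$$
Let $R(0)=0$. For $z\ne0$, let $R(z)$ be the vector with the direction of $z$ and length
$$\mu\tau+8(\tau-\theta)_+,\qquad\text{where }\tau=\min\{\|z\|,10\theta\}.$$
The operator $R$ is monotone, 9-Lipschitz and bounded by $P$. Finally, define
$$F(x,y)=\langle R(z),z'-z\rangle+\eta\Lambda(x,y)+\rho(z)\max\big\{\langle a(x),z'-z\rangle,\ U_z(z')-150\theta^2\big\}.\tag{4.7}$$

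We record three facts about these objects.

First, let $k$ be the number of indices $j$ with $t_j\ge2$, and put $\bar z=\Pi_kz$. If $Y_j>0$ and $j\ge2$, then $w_{j-1}>1$. This forces $\chi_{j-1}=1$ and $X_j=1$. Moreover, $\|\Pi_nz-\bar z\|\le2$. Hence
$$YX=Y,\qquad Y_j=1\ \ (j\in I,\ j\le k+1),\qquad\|Yz-\bar z\|\le2,\qquad\|Xz-Yz\|\le2.\tag{4.8}$$

Second, (4.8) gives $\|a(x)\|\le\|Yz\|+L+2$ and $\|Ya(x)-Y(QYz-b)\|\le2$. Splitting $z'=Yz'+(z'-Yz')$, we obtain
$$\langle a(x),z'\rangle+\|z'\|\le U_z(z').\tag{4.9}$$

Third, if $\|z\|\le3\theta$, then
$$\|a(x)\|\le4\theta,\qquad|U_z(z')|\le9\theta\|z'\|,\qquad\|R(z)\|\le17\theta.\tag{4.10}$$

**Lemma 4.4.** *The bifunction (4.7) satisfies (C2).*

*Proof.* Each $\xi_j$ is concave and each $p_j$ is nonnegative. So every term of $F(x,\cdot)$ is convex.

Let $F_0$ be obtained from (4.7) by keeping only the first entry of the maximum. We show that $F_0$ is monotone. It suffices to prove that
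$$(z,\xi)\mapsto\big(R(z)+\rho(z)a,\ -\eta p\big)$$
is monotone, where $z$ is arbitrary and $\xi\in[0,\infty)^n$. This map is locally Lipschitz, so we may differentiate along a segment.

Where $\|z\|>3\theta$, we have $\rho=0$, and both $R$ and $-p$ are monotone. Where $\|z\|\le3\theta$, we have $\|a\|\le4\theta$ and
$$\langle\dot R,\dot z\rangle\ge\big(\mu+8(1-\theta/\|z\|)_+\big)\|\dot z\|^2.$$
The term $\dot\rho\,\langle a,\dot z\rangle$ vanishes for $\|z\|<2\theta$, and otherwise it is at least $-4\|\dot z\|^2$. These two terms together are therefore at least $\mu\|\dot z\|^2$.

Since $\langle QX\dot z,X\dot z\rangle\ge0$, we also have
$$\langle\dot a,\dot z\rangle\ge-7\theta\|\dot X\|\|\dot z\|.$$
By (4.5), $\|\dot X\|^2\le544\ell^2W$. The full derivative, paired with $(\dot z,\dot\xi)$, is thus at least
$$\mu\|\dot z\|^2-7\theta\|\dot X\|\|\dot z\|+\frac{\eta\|\dot X\|^2}{544\ell^2}.$$
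This is nonnegative because $4\mu\eta\ge49\cdot544\,\theta^2\ell^2$. Hence $F_0$ is monotone.

Now suppose that $F(x,y)\ne F_0(x,y)$. Then $\|z\|<3\theta$, and (4.10) gives
$$150\theta^2<13\theta\|z'\|+12\theta^2.$$
So $\|z'\|>10\theta$. In particular $y\ne x$, which proves that $F(x,x)=0$ for every $x$.

In this situation $\rho(z')=0$ and $\|R(z')\|\ge72\theta$. Therefore
$$\langle R(z')-R(z),z'-z\rangle\ge(72\cdot0.7-17\cdot1.3)\,\theta\|z'\|\ge9\theta\|z'\|\ge|U_z(z')|.$$
Since $\Lambda$ is monotone by Lemma 4.3, we get $F(x,y)+F(y,x)\le0$. The case $F(y,x)\ne F_0(y,x)$ is symmetric. □

**Lemma 4.5.** *For points of $C$, put $d=\|x-\tilde x\|+\|y-\tilde y\|$. Then*
$$|F(x,y)-F(\tilde x,\tilde y)|\le P\big(\Gamma\min\{1,d\}+\min\{1,\sqrt n\,d\}\big).$$

*Proof.* Let
$$F_1(x,y)=\langle R(z),z'-z\rangle+\rho(z)U_z(z').$$
The map $z\mapsto Y$ is 1-Lipschitz in operator norm, and $\rho$ vanishes for $\|z\|\ge3\theta$. So $F_1$ is bounded by $P\Gamma$ and is $P\Gamma$-Lipschitz.

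By (4.9), (4.10) and $|\Lambda|\le2$, we have $|F-F_1|\le2\eta+150\theta^2\le P$. This proves the claim when $d\ge1/\sqrt n$.

It remains to show that $F$ is $P(\Gamma+\sqrt n)$-Lipschitz. The maps $x\mapsto\xi$ and $x\mapsto\chi$ are $2\sqrt n$-Lipschitz into the maximum norm. Thus $a$ is $P\sqrt n$-Lipschitz where $\|z\|\le3\theta$.

The sequence $(\xi_j(x)-\xi_j(y))_j$ is bounded by 2 and has total variation at most 4. Summation by parts then shows that $\Lambda$ is $P\sqrt n$-Lipschitz.

Finally, differentiate the last term of (4.7) along a segment in $C\times C$. The derivatives of $\rho$ and of the second entry of the maximum contribute at most $P\Gamma$. Where $\|z\|\le3\theta$ and the first entry attains the maximum, (4.9) and (4.10) force $\|z'\|\le162\theta^2$. The derivative of that entry then contributes at most $P\sqrt n$. □

**Lemma 4.6.** *If $x\in C$ and $w_i\le\delta/4$, then the section $F(x,\cdot)$ depends on the branch only through $v_1,\dots,v_i$.*

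*Proof.* By (4.4),
$$\chi_i\le\xi_i\le(i+\tfrac12)\delta\le2n\delta.$$
For $j>i$, it follows that
$$\chi_i+\chi_i^2\le(i+\tfrac12)\delta+4n^2\delta^2=(i+1)\delta\le\xi_j .$$
Hence $\chi_j=\chi_i\le1/4$, $p_j=0$ and $X_j=0$ for all $j>i$. Also $Y_j=0$ for $j>i$, since $t_{j-1}\le w_i<1$.

The remaining entries of $p$, $X$ and $Y$ involve only $v_1,\dots,v_i$. The maps $R$ and $\rho$ do not involve the branch. □

**Lemma 4.7.** *If $x\in C$ and $w_n\le\delta/4$, then $\operatorname{gap}(x)\ge\Gamma/2$.*

*Proof.* Take $k$ and $\bar z$ as in (4.8). Here $k<n$. Every $z'$ with $\|z'\|=\Gamma$ occurs in some $y\in C$, and for that $y$ the bounds (4.9) and (4.10) give
$$F(x,y)\le\Theta(z')+2\eta+12\theta^2,\qquad\text{where }\Theta(z'):=\langle R(z),z'\rangle+\rho(z)U_z(z').$$
Since $2\eta+12\theta^2\le\Gamma/2$, it suffices to find such a $z'$ with $\Theta(z')\le-\Gamma$.

*Case 1: $\|z\|\le\theta$.* Then $R(z)=\mu z$ and $\rho(z)=1$. Put $g=\Pi_{k+1}(\mu z+QYz-b)$. Lemma 4.2, applied to $\bar z$, and (4.8) give
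$$\|g\|\ge7-2\mu-2\ge4.$$
For $z'=-\Gamma g/\|g\|$ we have $Yz'=z'$. Hence $\Theta(z')=-\Gamma\|g\|+3\Gamma\le-\Gamma$.

*Case 2: $\theta<\|z\|<3\theta$ and $\|\bar z\|\ge2L^2$.* Take $z'=-\Gamma\bar z/\|\bar z\|$. Then
$$\langle R(z),z'\rangle\le-\mu\Gamma\|\bar z\|\le-2L\Gamma.$$
Since $Yz'=z'$ and $\langle Q\bar z,\bar z\rangle\ge0$, (4.8) gives $U_z(z')\le(L+5)\Gamma$. So $\Theta(z')\le-\Gamma$.

*Case 3: all other $z$.* Take $z'=-\Gamma z/\|z\|$. Since $\|z\|>\theta$, we have
$$\langle R(z),z'\rangle\le-\mu\theta\Gamma\le-L^3\Gamma.$$
Either $\rho(z)=0$, or $\|\bar z\|<2L^2$. In the second event $\|Yz\|+L+2\le3L^2$, so $U_z(z')\le(6L^2+3)\Gamma$. In both events $\Theta(z')\le-\Gamma$. □

*Proof of Theorem 3.4(ii).* Put $n=N+1$. Let $r^*$ be given by Lemma 2.5 for $n$, and take $\Gamma=\Gamma_0D/r^*$. Choose the branch uniformly at random.

Consider first a deterministic method. Let $x^1,\dots,x^N$ be its queries and $x^n$ its output, with $x^j=(z^j,w^j)$. Let $A_i$ be the event that $w^j_{v_j}\le\delta/4$ for every $j\le i$.

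By Lemma 4.6 and induction, the event $A_{i-1}$ is determined by $v_1,\dots,v_{i-1}$. On that event, so is the point $x^i$. Given these vertices, $v_i$ is uniform among $M$ choices. Since $\|w^i\|^2\le n\Gamma^2$, at most $16n\Gamma^2/\delta^2$ of the choices have $w^i_v>\delta/4$. Therefore
$$\Pr(A_n)\ge1-\frac{16n^2\Gamma^2}{\delta^2M}\ge\frac12 .$$
On $A_n$, Lemma 4.7 shows that the output has gap at least $\Gamma/2$.

For a randomized method, condition on its random choices and average over the finitely many branches. We obtain one branch for which the same conclusion holds with probability at least $1/2$.

It remains to rescale. Multiply all lengths by
$$r=\frac D{3\Gamma}=\frac{r^*}{3\Gamma_0},$$
so that (C1) holds. By (2.1) and Lemma 2.5,
$$\omega(r)\ge\frac{\mathcal E_n}{3\Gamma_0},\qquad\omega\Big(\frac r{\sqrt n}\Big)\ge\frac{\omega(r^*/\sqrt n)}{3\Gamma_0}=\frac{\mathcal E_n}{3\Gamma}.$$

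Lemma 4.5 and (2.1) now bound the oscillation of the rescaled bifunction at distance $t$ by
$$P\Big(\frac{\Gamma}{\omega(r)}+\frac1{\omega(r/\sqrt n)}\Big)\omega(t)\le\frac{P_1\Gamma}{\mathcal E_n}\,\omega(t).$$
Here $P_1$ is an absolute power of $\ell$, because $\Gamma_0$ is bounded by such a power.

Multiply $F$ by $\mathcal E_n/(P_1\Gamma)$. The result satisfies (C3), and it satisfies (C2) by Lemma 4.4. The gap $\Gamma/2$ becomes $\mathcal E_n/(2P_1)$. Since $\mathcal E_n\ge\mathcal E_N/\sqrt2$, the theorem follows. □

## 5. Examples

**Example 5.1 (Hölder bifunctions).** Let $\omega(t)=\kappa(t/D)^\alpha$ with $0<\alpha\le1$. Then
$$r^*=DN^{-\alpha/2},\qquad\mathcal E_N=\kappa N^{-\alpha^2/2}.$$
By Theorem 3.4, the worst-case number of sections needed for $\operatorname{gap}\le\varepsilon$ is $(\kappa/\varepsilon)^{2/\alpha^2}$, up to powers of $\log(\kappa/\varepsilon)$.

By Corollary 3.3, $\lceil(\kappa/\varepsilon)^{2/\alpha}\rceil$ sections suffice for the dual problem and for saddle point problems. For $\alpha=1/2$, the two exponents are 8 and 4.

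For comparison, Minty's argument applies convexity to $F(u,u)=0$ at the point $u=x+t(y-x)$. It gives
$$\operatorname{gap}(x)\le\frac{\operatorname{gap}^*(x)}t+\omega(tD),\qquad0<t\le1.$$
Optimizing over $t$ yields the second row of the table in Section 1.

**Example 5.2 (Decreasing returns).** Let $C=[0,1]^d$ and $\Psi(x)=(x_1^\alpha,\dots,x_d^\alpha)$. Let $A$ be a monotone matrix, and let $g$ be a vector such that the prices $g-A\Psi(x)$ are nonnegative on $C$. The bifunction
$$\phi(y,x)=\langle A\Psi(x)-g,\Psi(y)\rangle$$
is skew-symmetric and convex in $y$. It is $\alpha$-Hölder, and for $\alpha<1$ it is in general not Lipschitz.

With $G=0$ and any monotone $\alpha$-Hölder operator $B$, the problem satisfies Assumption 2.2. Algorithm 3.1 applies without knowledge of $\alpha$.

**Example 5.3 (Computing the resolvent).** Apply Algorithm 3.1 to the bifunction
$$F(x,y)+\lambda^{-1}\langle x-u,y-x\rangle,$$
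which satisfies Assumption 2.2 with a larger modulus. Add the inequality satisfied by the output $x$ to the one that defines $S_\lambda u$. Monotonicity gives
$$\|x-S_\lambda u\|^2\le\lambda\varepsilon.$$
On bounded sets, the resolvent steps of methods such as [3] can thus be carried out to a certified accuracy by convex minimizations alone.

## 6. Conclusions

For uniformly continuous monotone equilibrium problems on bounded sets, the worst-case error after $N$ sections is $\mathcal E_N$ up to powers of $\log N$. One algorithm attains this bound for all moduli. In the Hölder classes, the exponent of continuity enters the rate twice, and this separates the problem from its dual and from saddle point problems.

Two limitations remain. First, the lower bound is a worst case over feasible sets, and a particular set may allow a better rate. Second, we have not determined the logarithmic factors. They matter for very slowly decaying moduli such as $1/\log(1/t)$, for which our two bounds are far apart.
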